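# PreSFL: Data-independent Aggregation Counts for Split Federated Learning of Wide Fully Connected ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) keeps part of a network on a server and periodically aggregates the rest across devices. Existing guarantees have the same order as those of federated learning (FL), so they do not show that splitting saves aggregations. This paper proves that it does for wide fully connected ReLU networks. We assume the neural tangent parametrization, unit-norm inputs, a convex loss and weight decay toward the initialization. If the server holds at least two layers, a simple framework, PreSFL, recovers the centrally trained weights to relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ aggregations, up to an error that vanishes with the width. The implied constant is absolute, although the required width and the server's computation depend on the data. With $L_c$ of $L$ layers on the devices, each aggregation contracts the error by a factor $O(L_c/L)$. In the infinite-width model, linear-span FL protocols can need a number of aggregations linear in the sample size, and AdaptSFL can need arbitrarily many on two samples. For smooth client-side networks that embed the inputs and feed an infinitely wide ReLU server, we also prove a stationarity rate that depends on the data only through the initial objective value.

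## I. Introduction

Edge devices hold much of the data on which neural networks are trained, but their processors and radio links are weak. FL [2] trains a full model on every device and averages the copies. Split learning [3] moves the later layers to a server. SFL [4] combines the two: devices run the early layers in parallel, and client-side model aggregation (MA) keeps their copies consistent.

Every MA sends a sub-model over every wireless link. A designer therefore needs to know how many are necessary, and how model splitting (MS) changes that number. Lin *et al.* [1] posed this question in their AdaptSFL framework. They bounded the client drift by a multiple of $\beta^2\gamma^2I^2\sum_{j\le L_c}G_j^2$, where $\beta$ is the smoothness constant, $\gamma$ the learning rate, $I$ the MA interval and $G_j$ a gradient bound for layer $j$. They then used this bound to tune $I$ and the cut $L_c$.

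The resulting MA count is polynomial in the inverse accuracy, as it is for FL. The analysis treats the two sub-models as arbitrary blocks of coordinates. In a network, however, they act on the same samples, and the server-side layers can imitate changes in the client-side layers.

We show that for wide ReLU networks this imitation is accurate up to an absolute constant, simultaneously on all datasets. The server-side sub-model can thus serve as a preconditioner for the whole network. The main contributions are as follows.

- We compare the tangent kernel of a fully connected ReLU network with that of its last $L_s\ge2$ layers. After centering and rescaling, they agree within a factor $1+O(L_c/L)$, at every depth and on every set of unit-norm inputs. This fails for $L_s=1$.
- We propose PreSFL. For convex losses with weight decay toward the initialization, it reaches the centralized solution in the large-width limit with $O(\log(1/\varepsilon))$ aggregations and as many client-side passes over the data. The bound does not involve the number of devices, their heterogeneity, the sample size, the loss or the weight decay.
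- We prove in the infinite-width model that neither linear-span FL protocols nor AdaptSFL admit such a guarantee.
- We extend the mechanism to finite client-side networks that learn features. Here the client-side map must be a smooth embedding, the server is a kernel model, and the conclusion is stationarity.

Section II discusses related work, and Section III presents the framework. Section IV gives the convergence analysis, Section V the lower bounds, and Section VI the extension. Section VII concludes.

## II. Related Work

Convergence bounds for SFL under general smoothness assumptions appear in [1], [5]. Han *et al.* [5] note that their rates have the same order as those of FL, and leave open both the advantage of SFL and the role of the cut. Dachille *et al.* [6] observe that early cuts help when the server-side model is shared, and ask for an explanation. Later studies treat generalization [7], multiple server updates per round [8] and the size of each aggregation [9]. To our knowledge, no earlier SFL guarantee gives an MA count that is uniform over datasets.

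For FL, Arjevani and Shamir [10] prove round lower bounds for span-based methods on specially designed quadratics. Huang *et al.* [11] analyze FL of wide ReLU networks, with rates that depend on the conditioning of the data. Our FL lower bound realizes the classical Chebyshev argument [22] with the kernel of an actual network.

Our main tool is the neural tangent kernel [12]–[14]. Chen and Xu [15] and Bietti and Bach [16] show that, at each fixed depth, the ReLU tangent kernel has the same function space on the sphere as the Laplace kernel. Comparing Taylor coefficients is the method of [15], and our estimates at bounded depth are of the same type as theirs. The branching-process view of compositional kernels appears in [17], and pointwise large-depth expansions appear in [18]. What we add is a layer-wise comparison of all coefficients whose constants do not depend on the depth.

The algorithmic ingredients also have precedents. Solving for one block before updating the other is variable projection [19], and CycleSL [21] trains the server before returning gradients. Replacing a Gram matrix by a scaled surrogate in the dual problem is the idea of CoCoA+ [20]. Our surrogate is the server-side kernel.

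## III. The Preconditioned SFL Framework

### A. System Model

The system has three components.

- **Edge devices:** $N$ devices hold the data and run layers $1,\dots,L_c$. The distinct inputs are $x_1,\dots,x_n$, distributed among the devices in any way.
- **Edge server:** It holds the remaining $L_s=L-L_c$ layers and an output bias $b$.
- **Fed server:** It averages the client-side sub-models. Each such exchange is one MA.

The network has hidden width $m$ and computes
$$h^0=x,\qquad h^l=\sqrt{2/m}\,\mathrm{ReLU}(W^lh^{l-1})\quad(l<L),\qquad\text{output}=W^Lh^{L-1}+b .$$
All weights are initialized as independent standard Gaussians. Let $w=[w_s;w_c]$ be their displacement from the initialization, and let $\Phi(w)\in\mathbb R^n$ list the outputs without the bias. The objective is
$$f(w,b)=\ell\big(\Phi(w)+b\mathbf 1\big)+\frac\lambda2\|w\|^2,\qquad \ell=\frac1N\sum_{i=1}^N\ell_i,\qquad\lambda>0,\tag{1}$$
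where $\ell_i$ depends only on the outputs at the inputs of device $i$.

Define
$$g(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{\pi},$$
and let $g_i$ be its $i$-fold iterate, with $g_0(u)=u$. For two unit inputs with inner product $u$, the inner product of their layer-$l$ gradients at initialization converges in probability, as $m\to\infty$, to [12], [13, Sec. 3 and App. E]
$$K^{(l)}(u)=g_{l-1}(u)\prod_{i=l-1}^{L-2}g'(g_i(u)).\tag{2}$$
Write $K_c=\sum_{l\le L_c}K^{(l)}$, $K_s=\sum_{l>L_c}K^{(l)}$ and $K=K_c+K_s$. The same symbols denote the corresponding $n\times n$ Gram matrices.

The *tangent model* is the infinite-width linearization. Its output at $x$ is $\langle w,\psi(x)\rangle+b$, where $\psi=[\psi_s;\psi_c]$ consists of feature maps of $K_s$ and $K_c$.

### B. The PreSFL Framework

PreSFL uses one constant, which depends only on $L$ and $L_c$:
$$\omega=\sup_{r\ge1}\frac{[u^r]K}{[u^r]K_s}.\tag{3}$$
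Here $[u^r]$ extracts a Taylor coefficient. Training starts from $w^0=0$, and cycle $\tau=0,\dots,M-1$ has two stages.

*a. Split Training Stage*

*a1) Client-side forward propagation:* Each device evaluates its data at $w_c^\tau$ and uploads the activations and labels.

*a2) Server-side training:* Using the stored activations, and with no further communication, the server finds a solution $(\hat w_s,\hat b)$ of
$$\min_{v,b}\ \ell\big(\Phi([v;w_c^\tau])+b\mathbf1\big)+\frac{\lambda}{2\omega}\big\|v-(1-\omega)w_s^\tau\big\|^2 .\tag{4}$$

*a3) Server-side back-propagation:* The server back-propagates $\ell$ at $(\hat w_s,w_c^\tau,\hat b)$. It sets $w_s^{\tau+1}=-\nabla_{w_s}\ell/\lambda$ and returns the activations' gradients.

*a4) Client-side back-propagation:* Device $i$ sets $w_{c,i}^{\tau+1}=-\nabla_{w_c}\ell_i/\lambda$, with the gradient taken at the same point.

*b. Client-side Model Aggregation Stage*

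The fed server broadcasts $w_c^{\tau+1}=\frac1N\sum_iw_{c,i}^{\tau+1}$.

The output is $w^M$. The devices take no local steps, and each cycle costs them one forward pass, one backward pass and one MA.

## IV. Convergence Analysis of PreSFL

**Assumption 1** (*Data and loss*). The inputs are unit vectors. Each $\ell_i$ is nonnegative, convex and continuously differentiable, and (1) has a minimizer.

**Assumption 2** (*Server solver*). Step a2 returns a stationary point of (4) whose value is at most the value at $v=(1-\omega)w_s^\tau$, $b=0$.

Stationarity is meant in Clarke's sense. Any minimizer of (4) qualifies. Minimizers exist for the squared loss, and for the logistic loss when both labels occur.

For power series, write $F\preceq G$ if every coefficient of $G-F$ is nonnegative, and put $F^\circ=F-F(0)$.

**Lemma 1.** *Let $L\ge3$ and $t(u)=\sqrt{1-g_{L-1}(0)}-\sqrt{1-g_{L-1}(u)}$. All nonconstant coefficients of $t$ are positive. There are absolute constants $0<c\le C$ such that*
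$$0\preceq(K^{(l)})^\circ\preceq C(L-l+1)\,t\quad(1\le l\le L),$$
$$\sum_{l>L-s}(K^{(l)})^\circ\succeq c\,s^2\,t\quad(2\le s\le L).$$

*Proof.* See Appendix A.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $L_c\ge1$, $L_s\ge2$ and $\kappa=1+C_0L_c/L$. Then $\omega$ is finite. For all unit inputs in any dimension, and all $\alpha\in\mathbb R^n$ with $\mathbf1^\top\alpha=0$,*
$$\frac\omega\kappa\,\alpha^\top K_s\alpha\ \le\ \alpha^\top K\alpha\ \le\ \omega\,\alpha^\top K_s\alpha .\tag{5}$$
*If $L_s=1$, no finite constant can replace $\omega$ in the upper inequality.*

*Proof.* See Appendix B.

The condition $\mathbf 1^\top\alpha=0$ will hold automatically, because the output bias carries no weight decay.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $L_c\ge1$ and $L_s\ge2$. Fix the data, the losses, $L$, $L_c$, $\lambda$, $M$ and any $\eta>0$. With probability tending to one as $m\to\infty$, every global minimizer $(w^*,b^*)$ of (1) satisfies*
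$$\|w^M-w^*\|\le\sqrt{1+C_0}\,\Big(\frac{C_0L_c}{L+C_0L_c}\Big)^{M}\|w^*\|+\eta .\tag{6}$$
*In the tangent model, (6) holds deterministically with $\eta=0$.*

*Proof.* See Appendix C.

**Remark:** The first statement concerns the nonlinear network itself. The data determine how wide it must be and how hard (4) is to solve. They do not affect the contraction factor.

**Corollary 1.** *Under the conditions of Theorem 2, for $0<\varepsilon<1$, the bound $\|w^M-w^*\|\le\varepsilon\|w^*\|+\eta$ holds with probability tending to one for*
$$M=\left\lceil\frac{\ln(\sqrt{1+C_0}/\varepsilon)}{\ln\big(1+L/(C_0L_c)\big)}\right\rceil .$$

**Insights:** A shallower cut improves the guarantee, in agreement with the design principle of [1]. The effect on $M$ is only logarithmic, and even the deepest cut that leaves two server layers needs only $O(\log(1/\varepsilon))$ cycles. Ill-conditioning is absorbed by the server's computation, which generates no wireless traffic.

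## V. Lower Bounds for Existing Frameworks

This section uses the tangent model with $N=2$ and the squared losses $\ell_i(\mathbf u)=\sum_{k\in\mathcal D_i}(u_k-y_k)^2$, where $\mathcal D_i$ indexes the data of device $i$. The local objectives are $f_i=\ell_i+\frac\lambda2\|w\|^2$.

We define a *linear-span FL protocol* in the spirit of [10]. Device $i$ holds a subspace $V_i$ of parameters, initially $\{0\}$. Between aggregations, $V_i$ grows to the smallest subspace that contains it and is closed under $\nabla f_i$. An aggregation replaces both subspaces by $V_1+V_2$, and the output lies in $V_1+V_2$.

This class permits unlimited local full-gradient steps, momentum and control variates. Since the $f_i$ are quadratic, it also permits exact local proximal steps.

**Theorem 3.** *For every $L\ge2$, $M\ge0$ and $0<\lambda\le1/8$, there is a dataset of $4(M+2)$ unit inputs on which every linear-span FL protocol with $M$ aggregations outputs weights $w$ with*
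$$\|w-w^*\|\ge e^{-4\sqrt\lambda\,(M+1)}\,\|w^*\|>0 .$$

*Proof.* See Appendix D.

Thus these protocols need $\Omega(\lambda^{-1/2}\log(1/\varepsilon))$ aggregations in the worst case. Taking $\lambda$ to be a small multiple of $(M+1)^{-2}$ shows that even constant accuracy can require $\Omega(n)$ of them.

Splitting alone does not remove this difficulty. In AdaptSFL, every device takes gradient steps on its own client-side copy while the server-side sub-model is averaged after each step.

**Theorem 4.** *Give the two devices one sample each, with labels $\pm1$ and unit inputs at angle $\theta\in(0,1]$. Run AdaptSFL on the tangent model as in [1], from zero and without weight decay. Use any common cut $L_c\ge1$, any learning rate $0<\gamma\le1/\beta$ and any MA intervals. After $M$ aggregations, both residuals have magnitude at least $1-ML^2\theta/(2L_c)$.*

*Proof.* See Appendix E.

**Insights:** Each device fits its own label with its own client-side copy, which removes the error signal that the server needs. Averaging then cancels most of that progress. PreSFL avoids this by keeping the client-side layers fixed while the server trains.

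## VI. Extension to Client-side Feature Learning

In Theorem 2 the features move very little. We now let the client-side sub-model be a finite network whose features can change substantially.

**Assumption 3** (*Smooth embedding*). The inputs lie in a compact smooth manifold $\mathcal X$ without boundary. The activation $a(w_c;x)$ is a unit vector and is $C^\infty$ in $(w_c,x)$. For each $w_c$, the map $a(w_c;\cdot)$ is an embedding whose image contains no antipodal pair.

For example, let $v(w_c;x)$ be a stack of smooth invertible layers and take $a=(v,1)/\|(v,1)\|$.

The server holds a function $h$ in the reproducing kernel Hilbert space $\mathcal H$ of $\Theta$, the full tangent kernel of a ReLU network with $L_s\ge2$ layers. Define
$$\varphi(w_c)=\frac1\lambda\min_{h\in\mathcal H}\Big\{\ell\big((h(a_k))_{k\le n}\big)+\frac\lambda2\big(\|h\|_{\mathcal H}^2+\|w_c\|^2\big)\Big\},\qquad a_k=a(w_c;x_k).$$
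Dividing by $\lambda$ makes the accuracy requirement stricter as $\lambda\to0$. It prevents a point from being nearly stationary merely because the server interpolates the data.

In each cycle, the server computes the minimizer $h=\sum_k\alpha_k\Theta(\langle a_k,\cdot\rangle)$. For sample $k$ it returns the activation gradient
$$-\alpha_k\sum_{k'\ne k}\alpha_{k'}\Theta'(\langle a_k,a_{k'}\rangle)\,a_{k'} .$$
Back-propagating these vectors and summing gives $\nabla\varphi(w_c)-w_c$. One MA therefore implements the step $w_c^{\tau+1}=w_c^\tau-\nabla\varphi(w_c^\tau)/\Lambda$, starting from $w_c^0=0$.

**Theorem 5.** *Under Assumption 3, for each $\Delta>0$ there is a constant $\Lambda$, depending only on $\mathcal X$, $a$, $L_s$ and $\Delta$, with the following property. For every finite dataset and partition, every nonnegative convex loss $\ell$ and every $\lambda>0$ with $\varphi(0)\le\Delta$,*
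$$\frac1M\sum_{\tau<M}\|\nabla\varphi(w_c^\tau)\|^2\le\frac{2\Lambda\Delta}{M}.$$

*Proof.* See Appendix F.

**Remark:** If some $h_0\in\mathcal H$ fits the labels at $w_c=0$ with zero loss, then $\Delta=\|h_0\|_{\mathcal H}^2/2$ works for every sample size and every $\lambda$. Unlike $C_0$, the constant $\Lambda$ may grow rapidly with the dimension.

## VII. Conclusions

For wide fully connected ReLU networks in the setting of Section III, two server-side layers make the MA count independent of the data. Linear-span FL and AdaptSFL have no such guarantee. A weaker form of this independence holds for smooth client-side embeddings that learn features.

These results are theoretical, and we have not computed $C_0$ or the required width. They do not cover convolutional ReLU layers or cuts that discard information about the input. They also make no privacy claim, since the activations considered here may determine the inputs. Narrow cuts are the most important remaining case.

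## Appendix

### A. Proof of Lemma 1

The constants $c,C>0$ are absolute and may change between lines. A *pgf* is a power series with nonnegative coefficients that sum to one. All series below have absolutely summable coefficients. The order $\preceq$ is preserved by multiplication by a nonnegative series and by substitution of a pgf.

Since $g'(u)=\frac12+\frac1\pi\arcsin u$, $g(0)=1/\pi$ and $g(1)=1$, both $g$ and $g'$ are pgfs. Put $B(u)=1-\sqrt{1-u}$. Its coefficients $B_r$, $r\ge1$, are positive, decreasing and of order $r^{-3/2}$. Define
$$\delta_i=\sqrt{1-g_i},\quad d_i=\delta_i(0),\quad z_i=1-\frac{\delta_i}{d_i}=B\Big(\frac{g_i^\circ}{d_i^2}\Big),\quad t_i=d_iz_i,\quad q_i=g'(g_i).$$
Note that $g_i^\circ/d_i^2$ is a pgf. With $D=L-1$ we have $t=t_D$, and (2) becomes
$$\Theta_j:=K^{(L-j)}=g_{D-j}\prod_{i=D-j}^{D-1}q_i=(ug_j')\circ g_{D-j},\qquad0\le j\le D.\tag{7}$$

*Step 1: Powers of $z_i$.* Lagrange inversion gives
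$$[u^r]B^k=\frac{k}{2r-k}\binom{2r-k}{r}2^{-(2r-k)}\qquad(r\ge k\ge1).$$
For $r>k$, the ratio of $[u^r]B^{k+1}/(k+1)$ to $[u^r]B^k/k$ is $2(r-k)/(2r-k-1)\le1$. Hence $z_i^{k+1}/(k+1)\preceq z_i^k/k$.

For $F(z)=\sum_kc_kz^k$, define the submultiplicative norm $\|F\|_*=\sum_k(k+1)|c_k|$. Since $z_i^{e+k}\preceq(k+1)z_i^e$ for integers $e\ge1$,
$$-\|F\|_*\,z_i^e\ \preceq\ z_i^eF(z_i)\ \preceq\ \|F\|_*\,z_i^e .\tag{8}$$
In particular, $F(z_i)^\circ$ lies between $\pm\|F\|_*z_i$.

*Step 2: Bounded depth.* Let $G$ be a pgf with $G(0)=0$, $G'(0)>0$ and finite mean $\mu$. Let $S_k$ be the sum of $k$ independent variables with pgf $G$. The numbers $\sum_k\Pr(S_k=r)$ are positive, and they converge to $1/\mu$ by the renewal theorem [24, Ch. XIII]. Therefore
$$[u^r]B(G)=\sum_{k\le r}B_k\Pr(S_k=r)\ge c_GB_r\tag{9}$$
for some $c_G>0$.

Let $\mathcal A$ be the set of series whose coefficients are $O(r^{-3/2})$. It is closed under products. We claim that $G'\in\mathcal A$ implies $B(G)\in\mathcal A$.

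For fixed $r$ the events $\{S_k=r\}$ are disjoint, so Markov's inequality gives $\sum_{k\le J}\Pr(S_k=r)\le\Pr(S_J\ge r)\le J\mu/r$. Summing over dyadic ranges of $k$ yields
$$[u^r](1-G)^{-1/2}\le\sum_{1\le k\le r}k^{-1/2}\Pr(S_k=r)=O(r^{-1/2}).$$
Thus $(B(G))'=\frac12G'(1-G)^{-1/2}$ has coefficients $O(r^{-1/2})$, which proves the claim.

Now $g'\preceq C(1+B)$. If $g_i'\in\mathcal A$, the claim gives $z_i\in\mathcal A$. Then $q_i\preceq C(2-\delta_i)$ gives $q_i\in\mathcal A$, and so $g_{i+1}'=q_ig_i'\in\mathcal A$. By induction and (9), there are constants depending on $i$ such that
$$c_iB\preceq z_i\preceq C_iB,\qquad ug_i'\preceq C_iz_i .\tag{10}$$
This also proves the positivity of the coefficients of $t$.

Moreover, $ug'(u)\succeq cB(u^2)$, so $\Theta_1\succeq cB(g_{D-1}^2)$. For $D\ge2$, the pgf $g_{D-1}^2$ has a positive linear coefficient. Apply (9) to its normalized nonconstant part and use (10). This gives a constant $c_D>0$ with
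$$\Theta_1^\circ\succeq c_D\,t_D .\tag{11}$$

*Step 3: One layer at large depth.* Put $a=\sqrt2/(3\pi)$. The following functions of $\delta\ge0$ extend analytically to a neighborhood of zero:
$$g'(1-\delta^2)=1-\tfrac2\pi\arcsin\tfrac{\delta}{\sqrt2}=1-3a\delta+O(\delta^3),$$
$$H(\delta):=\sqrt{1-g(1-\delta^2)}=\delta-a\delta^2+O(\delta^3).$$
The second expansion follows by integrating the first. We have $\delta_{i+1}=H(\delta_i)$. Since $g(u)>u$ on $[0,1)$, the numbers $d_i$ decrease to zero. Also $1/d_{i+1}-1/d_i\to a$, so
$$c/(i+1)\le d_i\le C/(i+1).\tag{12}$$

Fix a large absolute constant $i_0$, let $i\ge i_0$, and write $d=d_i$ and $z=z_i$. From now on, $O(d^k)$ denotes a series in $z$ with $\|\cdot\|_*\le Cd^k$. Since $\delta_i=d(1-z)$ has norm $3d$, the expansions above remain valid in this norm.

Put $A=1-ad(1-z)$. Then
$$z_{i+1}=z\,\frac{d}{H(d)}\int_0^1H'\big(d(1-\sigma z)\big)\,\mathrm d\sigma=z\big(A+O(d^2)\big),\tag{13}$$
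$$d_{i+1}=dA+z\,O(d^2)+d\,O(d^2),\tag{14}$$
$$q_i=1-3ad(1-z)+O(d^2)=A^3+O(d^2).\tag{15}$$
By (8), and for $i_0$ large enough,
$$t_{i+1}\preceq(1+Cd_i)\,t_i,\qquad q_i^\circ\succeq2a\,t_i,\qquad q_i(0)\ge1-Cd_i\ge\tfrac12 .\tag{16}$$

*Step 4: Upper bound.* Set $p_i=z_i(z_i+d_i)^2$. This cubic is chosen so that its first-order change is multiplication by $A^3$. Indeed, (13)–(15) give
$$p_{i+1}=q_ip_i+z^3O(d^2)+z^2d\,O(d^2)+zd^2O(d^2).$$
By (8), the last three terms together lie between $\pm Cd^2p_i$. Since $q_i\succeq\frac12$, we obtain
$$p_{i+1}\succeq(1-2Cd_i^2)\,q_ip_i\qquad(i\ge i_0).$$

On the other hand, $ug_{i+1}'=q_i\cdot ug_i'$. By (10) and $p_{i_0}\succeq d_{i_0}^2z_{i_0}$, we have $ug_{i_0}'\preceq Cp_{i_0}$. Because $\sum_id_i^2<\infty$, induction gives $ug_j'\preceq Cp_j$ for all $j\ge i_0$, with a single constant.

Step 1 gives $p_j\preceq8z_j$. Using (10) for $j<i_0$, we conclude that $ug_j'\preceq Cz_j$ for every $j\ge0$. Now substitute $g_{D-j}$. Since $z_j\circ g_{D-j}=1-\delta_D/d_j$, equations (7) and (12) give
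$$\Theta_j^\circ\preceq Ct_D/d_j\preceq C(j+1)\,t_D .$$

*Step 5: Lower bound.* If $D<2i_0$, then $s$ is bounded and (11) suffices. Otherwise, let $1\le j\le D/2$.

By (12), $\sum_{D/2\le i<D}d_i\le C$. Hence (16) gives $t_i\succeq ct_D$ throughout this range of $i$. Together with $g_{D-j}(0)\ge1/\pi$, it also gives $\Theta_j(0)\ge c$.

Expand the product in (7), keeping only the terms that contain exactly one nonconstant factor $q_i^\circ$. This gives
$$\Theta_j^\circ\succeq\Theta_j(0)\sum_{i=D-j}^{D-1}q_i^\circ\succeq c\,j\,t_D .$$
Summing over $1\le j\le\min\{s-1,D/2\}$ completes the proof. ∎

### B. Proof of Theorem 1

Let $c,C$ be the constants of Lemma 1. If $L_c\le L/2$, then
$$K_c^\circ\preceq CLL_c\,t\preceq\frac{4C}{c}\,\frac{L_c}{L}\,K_s^\circ .$$
Every ratio in (3) then lies in $[1,\,1+4CL_c/(cL)]$. If $L_c>L/2$, Lemma 1 shows that every ratio lies between $(c/C)(L/L_s)^2$ and $(C/c)(L/L_s)^2$.

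With $C_0=4(C/c)^2$, both cases give $(\omega/\kappa)K_s^\circ\preceq K^\circ\preceq\omega K_s^\circ$. Inequality (5) follows because
$$\sum_{k,k'}\alpha_k\alpha_{k'}\langle x_k,x_{k'}\rangle^r=\Big\|\sum_k\alpha_kx_k^{\otimes r}\Big\|^2\ge0,$$
and this expression vanishes for $r=0$.

The same identity shows that the matrix $K_s$ is positive definite. All Taylor coefficients of $K_s$ are positive, and polynomials can interpolate arbitrary values at distinct inputs.

Finally, let $L_s=1$. Take two inputs at a small angle $\theta$, and let $\alpha=(1,-1)$. Then $\alpha^\top K_s\alpha=2(1-g_{L-1}(\cos\theta))\le\theta^2$, whereas $\alpha^\top K\alpha\ge2(1-K^{(1)}(\cos\theta))\ge2\theta/\pi$. Let $\theta\to0$. ∎

### C. Proof of Theorem 2

Here $O(\cdot)$ and $o(\cdot)$ are meant in probability as $m\to\infty$, with everything else fixed. Let $J=[J_s,J_c]$ be the Jacobian of $\Phi$ at zero. By (2), $J_sJ_s^\top\to K_s$ and $J_cJ_c^\top\to K_c$. Also $\Phi(0)=O(1)$.

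*Step 1: Linearization.* For fixed $R$, every Jacobian produced by back-propagation at any $\|w\|\le R$ equals $J+o(1)$. This holds uniformly, for any choices of $\mathrm{ReLU}'(0)\in[0,1]$. The fact is standard [13], [14], and we include its proof.

Fix an input and write $\zeta^l=W^lh^{l-1}$. At initialization, $\|W^l\|_{\rm op}=O(\sqrt m)$ and $\|h^l\|\to1$. By induction on $l$, the displacement changes $\zeta^l$ by $O(1)$ and $h^l$ by $O(m^{-1/2})$ in norm.

Only $O(m^{2/3})$ entries of the conditionally Gaussian vector $\zeta^l$ are within $m^{-1/3}$ of zero. Only $O(m^{2/3})$ entries move by at least $m^{-1/3}$. Hence only $O(m^{2/3})$ ReLU derivatives change.

Let $\pi^l$ be the gradient of the output with respect to $\zeta^l$. Then $\pi^l=\sqrt{2/m}\,D^l(W^{l+1})^\top\pi^{l+1}$, where the diagonal matrix $D^l$ holds the ReLU derivatives. In particular, $\|\pi^l\|=O(1)$.

At initialization, condition on $h^l$, $\zeta^{l+1}$ and the later layers. Then $(W^{l+1})^\top\pi^{l+1}$ is Gaussian, with mean $\langle\zeta^{l+1},\pi^{l+1}\rangle h^l/\|h^l\|^2$ and covariance at most $\|\pi^{l+1}\|^2$ times the identity. By homogeneity, the inner product in the mean is the network output, which is $O(1)$. So all entries of this vector are $O(\sqrt{\log m})$.

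The change in $\pi^l$ is therefore at most $O(1)$ times the change in $\pi^{l+1}$, plus $O(m^{-1/6}\sqrt{\log m})$. Each layer gradient $\pi^l(h^{l-1})^\top$ thus changes by $o(1)$.

The bound passes to limits and convex combinations, so it covers Clarke Jacobians. It also gives $\Phi(w)=\Phi(0)+Jw+o(1)$ on the ball.

*Step 2: Dual variables.* Comparison with $f(0,0)$ gives $w^*=O(1)$. Let $\mathbf u^*$ be the optimal outputs, and put $\alpha^*=-\nabla\ell(\mathbf u^*)/\lambda$. Stationarity gives $\mathbf1^\top\alpha^*=0$ and $w^*=(J+o(1))^\top\alpha^*$. Since $K$ is positive definite, $\alpha^*=O(1)$.

We show by induction that
$$w^\tau=J^\top\alpha^\tau+o(1),\qquad\alpha^\tau=O(1),\qquad\mathbf1^\top\alpha^\tau=0,$$
starting from $\alpha^0=0$. In cycle $\tau$, Assumption 2 and $\ell\ge0$ give $\hat w_s=O(1)$. Let $\hat{\mathbf u}$ be the outputs after step a2, and put $\alpha^{\tau+1}=-\nabla\ell(\hat{\mathbf u})/\lambda$. Stationarity in (4) gives $\mathbf1^\top\alpha^{\tau+1}=0$ and
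$$\hat w_s=(1-\omega)w_s^\tau+\omega\,(J_s+o(1))^\top\alpha^{\tau+1}.\tag{17}$$
Since $K_s$ is positive definite, $\alpha^{\tau+1}=O(1)$. Steps a3, a4 and b then give $w^{\tau+1}=J^\top\alpha^{\tau+1}+o(1)$.

*Step 3: Contraction.* Put $e^\tau=\alpha^\tau-\alpha^*$, $P=\omega K_s$ and $\rho=1-1/\kappa$. By Step 1 and (17),
$$\hat{\mathbf u}-\mathbf u^*=Ke^\tau+P(e^{\tau+1}-e^\tau)+(\hat b-b^*)\mathbf1+o(1).$$
Convexity of $\ell$ gives $\langle e^{\tau+1},\hat{\mathbf u}-\mathbf u^*\rangle\le0$. The bias term is orthogonal to $e^{\tau+1}$, so
$$\|e^{\tau+1}\|_P^2\le\langle e^{\tau+1},(P-K)e^\tau\rangle+o(1)\,\|e^{\tau+1}\|_P .$$

By (5), the quadratic form $P-K$ lies between $0$ and $\rho P$ on $\mathbf1^\perp$. Cauchy–Schwarz therefore gives $\|e^{\tau+1}\|_P\le\rho\|e^\tau\|_P+o(1)$. Using (5) twice more,
$$\|w^M-w^*\|=\|e^M\|_K+o(1)\le\rho^M\|\alpha^*\|_P+o(1)\le\sqrt\kappa\,\rho^M\|w^*\|+o(1).$$
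This implies (6), since $\rho=C_0L_c/(L+C_0L_c)$. In the tangent model, all $o(1)$ terms are zero. ∎

### D. Proof of Theorem 3

Let $t_1,\dots,t_{M+2}$ be the extremal points of the Chebyshev polynomial $T_{M+1}$, rescaled to $[2\lambda,1]$. Put $A=K(1)-K(0)$. The first layer alone contributes $1$, so $A\ge1$. Define $c_r=1-(t_r-\lambda)/A\in(0,1)$. By continuity, there is $\theta_r\in(0,\pi/2)$ with $K(\cos\theta_r)-K(0)=Ac_r$.

Take mutually orthogonal planes indexed by $(r,\pm)$. In each plane, give devices 1 and 2 unit inputs $x_{1,r,\pm}$ and $x_{2,r,\pm}$ at angle $\theta_r$. Their labels are $\pm y_r/\sqrt2$ and $\mp y_r/\sqrt2$, with $y_r\neq0$ chosen below. Put
$$\psi_{i,r}=\big(\psi(x_{i,r,+})-\psi(x_{i,r,-})\big)/\sqrt2 .$$
Vectors with different $r$ are orthogonal, while $\|\psi_{i,r}\|^2=A$ and $\langle\psi_{1,r},\psi_{2,r}\rangle=Ac_r$.

At $w=\sum_{i,r}\alpha_{i,r}\psi_{i,r}$ and $b=0$, the bias gradients vanish, and
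$$\nabla_wf_1=\lambda w+2\sum_r\big(A\alpha_{1,r}+Ac_r\alpha_{2,r}-y_r\big)\psi_{1,r}.$$
The formula for $f_2$ swaps the indices and the sign of $y_r$. The minimizer therefore has $\alpha_{1,r}^*=-\alpha_{2,r}^*=y_r/t_r$.

Consider vectors with $\alpha_{i,r}=y_rp_i(c_r)$ for polynomials $p_1,p_2$. Those with $\deg p_1\le j$ and $\deg p_2\le j-1$ form a subspace closed under $\nabla f_1$, where degree at most $-1$ means zero. The symmetric statement holds for $f_2$. By induction, every output after $M$ aggregations has this form with $\deg p_1,\deg p_2\le M$.

Put $p=(p_1-p_2)/2$. The inequality $e_1^2+e_2^2+2c_re_1e_2\ge(1-c_r)(e_1-e_2)^2/2$ gives
$$\frac{\|w-w^*\|^2}{\|w^*\|^2}\ge\sum_r\nu_r\big(1-t_rp(c_r)\big)^2=\sum_r\nu_rQ(t_r)^2 .$$
Here $\nu$ is the probability vector proportional to $(1-c_r)y_r^2/t_r^2$, and $Q$ is a polynomial of degree at most $M+1$ with $Q(0)=1$.

Let $E_r$ be the Lagrange basis for the nodes $t_r$. Choose the labels so that $\nu_r=|E_r(0)|/Z$, where $Z=\sum_r|E_r(0)|$. Since $1=\sum_rE_r(0)Q(t_r)$, Cauchy–Schwarz gives $\sum_r\nu_rQ(t_r)^2\ge Z^{-2}$.

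The signs of $E_r(0)$ alternate, as do the values of the Chebyshev polynomial at the nodes. Hence
$$Z=T_{M+1}\Big(\frac{1+2\lambda}{1-2\lambda}\Big)\le\Big(\frac{1+\sqrt{2\lambda}}{1-\sqrt{2\lambda}}\Big)^{M+1}\le e^{4\sqrt\lambda\,(M+1)} .$$
∎

### E. Proof of Theorem 4

Put $k=K(1)-K(\cos\theta)$ and $k_s=K_s(1)-K_s(\cos\theta)$. Since $g_i(\cos\theta)\ge\cos\theta$, equation (2) gives
$$1-K^{(l)}(\cos\theta)\le\theta^2/2+(L-l)\theta/\pi .$$
Therefore $k\le L^2\theta$.

By symmetry, the devices' local residuals are always $r$ and $-r$, and the bias stays zero. One training round multiplies $r$ by $1-2\gamma P$, where $P=L_c+k_s/2\in[L_c,L]$. The smoothness constant is $\beta=2(L+1)$, so $0<2\gamma P\le1$.

Consider an interval of $I$ rounds that starts with residual $r_0$. It moves the averaged model by $-\frac S2(\psi(x_1)-\psi(x_2))$, where
$$S=2\gamma\sum_{j<I}(1-2\gamma P)^jr_0=\frac{1-(1-2\gamma P)^I}{P}\,r_0 .$$
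After aggregation the residual is $r_0-kS/2$. Each interval thus reduces its magnitude by at most a fraction $k/(2L_c)$. The initial magnitude is one, and the claim follows. ∎

### F. Proof of Theorem 5

Write $w$ for $w_c$, and restrict it to the ball $\mathcal W$ of radius $\sqrt{2\Delta}+1$. Let $\mathcal K_w(x,x')=\Theta(\langle a(w;x),a(w;x')\rangle)$. In this appendix, constants may depend on $\mathcal X$, $a$, $L_s$ and $\Delta$.

Put $p=\dim\mathcal X$ and $\sigma=(p+1)/2$. We use two standard facts about operators on the Sobolev spaces of $\mathcal X$ [23, Ch. 7].

- Suppose a kernel is smooth off the diagonal. Suppose that, in local coordinates $v=x'-x$, it equals a constant plus $|v|\,e(x,|v|,v/|v|)$ with $e$ smooth. Then it defines a classical pseudodifferential operator of order $-2\sigma$, whose principal symbol is the Fourier transform of $|v|\,e(x,0,v/|v|)$. Such operators are bounded from $H^{-\sigma}$ to $H^\sigma$, uniformly over compact smooth families.
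- If the principal symbol is positive, Gårding's inequality holds: $\langle\mathcal K\mu,\mu\rangle\ge c\|\mu\|_{-\sigma}^2-C\|\mu\|_{-\sigma-1}^2$.

*Step 1: Ellipticity.* By (2) and the expansions in Appendix A, the function $T(\delta)=\Theta(1-\delta^2)$ is smooth on $[0,\sqrt2)$, and
$$T'(0)=-\frac{L_s(L_s-1)}{\sqrt2\,\pi}<0 .$$
We have $\mathcal K_w=T\big(\|a(w;x)-a(w;x')\|/\sqrt2\big)$.

By Assumption 3, the argument of $T$ stays below $\sqrt2$ and vanishes only on the diagonal. Near the diagonal it equals $\sqrt{v^\top Gv}$, with $G(w,x,v)$ smooth and positive definite. The first fact therefore applies to $\mathcal K_w$ and its $w$-derivatives. Away from zero, the Fourier transform of $-|v|$ is a positive multiple of $|\xi|^{-p-1}$, so the principal symbol of $\mathcal K_w$ is positive.

*Step 2: Coercivity.* For every $r\ge0$,
$$\langle\mathcal K_w\mu,\mu\rangle\ge([u^r]\Theta)\,\|\langle\mu,a^{\otimes r}\rangle\|^2 .$$
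This holds for smooth $\mu$ and extends to $H^{-\sigma}$ by continuity. All even coefficients of $\Theta$ are positive, because $\Theta\succeq g_{L_s-1}\succeq2^{2-L_s}g$.

If the quadratic form vanishes at $\mu$, then $\mu$ annihilates every polynomial in $a\otimes a$. The map $a\otimes a$ is an embedding, so these polynomials are dense in $C^\infty(\mathcal X)$. Hence $\mu=0$.

Suppose the form tended to zero along a sequence of unit vectors in $H^{-\sigma}$. A subsequence would converge weakly, and strongly in $H^{-\sigma-1}$. Gårding's inequality would make its limit nonzero, while weak lower semicontinuity would make the form vanish at that limit. This is a contradiction.

By continuity in $w$ and compactness of $\mathcal W$, we obtain $\langle\mathcal K_w\mu,\mu\rangle\ge c\|\mu\|^2_{-\sigma}$ uniformly.

Since $\sigma>p/2$, every measure $\sum_k\alpha_k\delta_{x_k}$ belongs to $H^{-\sigma}$. Thus one constant $C$ serves all datasets. In the positive semidefinite order, their Gram matrices satisfy
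$$0<\mathcal K_w\le C\mathcal K_{w'},\qquad \pm\partial_e\mathcal K_w\le C\mathcal K_w,\qquad\pm\partial_e^2\mathcal K_w\le C\mathcal K_w\tag{18}$$
for all $w,w'\in\mathcal W$ and all unit directions $e$.

*Step 3: Descent.* By the representer theorem,
$$\varphi(w)=\tfrac12\|w\|^2+\min_{\mathbf u}\Big\{\ell(\mathbf u)/\lambda+\tfrac12\mathbf u^\top\mathcal K_w^{-1}\mathbf u\Big\}.$$
Suppose $\varphi(w)\le\Delta$, and let $\mathbf u$ be the unique minimizer at $w$. Put $\chi(w')=\frac12\mathbf u^\top\mathcal K_{w'}^{-1}\mathbf u$. Then $\|w\|\le\sqrt{2\Delta}$ and $\chi(w)\le\Delta$. By (18), $\chi\le C\Delta$ on $\mathcal W$.

With $\alpha=\mathcal K^{-1}\mathbf u$, differentiation gives
$$\partial_e\chi=-\tfrac12\alpha^\top(\partial_e\mathcal K)\alpha,\qquad\partial_e^2\chi=\alpha^\top(\partial_e\mathcal K)\mathcal K^{-1}(\partial_e\mathcal K)\alpha-\tfrac12\alpha^\top(\partial_e^2\mathcal K)\alpha .$$
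Hence $|\partial_e\chi|\le C\chi$ and $|\partial_e^2\chi|\le(2C^2+C)\chi$.

Danskin's theorem gives $\nabla\varphi(w)=w+\nabla\chi(w)$. The diagonal of $\mathcal K_w$ is constant, so this is the gradient computed in Section VI.

Take $\Lambda=1+\sqrt{2\Delta}+C\Delta+C(2C^2+C)\Delta$. The gradient step then has length at most one, so it stays in $\mathcal W$. The function $w'\mapsto\frac12\|w'\|^2+\ell(\mathbf u)/\lambda+\chi(w')$ is $\Lambda$-smooth there. It bounds $\varphi$ from above and agrees with it to first order at $w$. Therefore
$$\varphi\big(w-\nabla\varphi(w)/\Lambda\big)\le\varphi(w)-\frac{\|\nabla\varphi(w)\|^2}{2\Lambda}.$$
Summing over the cycles and using $\varphi\ge0$ completes the proof. ∎

## References

[1] Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung, "AdaptSFL: Adaptive split federated learning in resource-constrained edge networks," arXiv:2403.13101, 2024.

[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

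[3] P. Vepakomma *et al.*, "Split learning for health: Distributed deep learning without sharing raw patient data," arXiv:1812.00564, 2018.

[4] C. Thapa *et al.*, "SplitFed: When federated learning meets split learning," *AAAI*, 2022.

[5] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," *NeurIPS*, 2024.

[6] J. Dachille, C. Huang, and X. Liu, "The impact of cut layer selection in split federated learning," arXiv:2412.15536, 2024.

[7] "How cut layers and protocols shape the generalization of split learning," arXiv:2612.36372, 2026.

[8] "Towards straggler-resilient split federated learning: An unbalanced update approach," arXiv:2510.21155, 2025.

[9] Q. Chen, X. Wu, Y. Wang, and X. Chen, "HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation," arXiv:2603.14773, 2026.

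[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[11] B. Huang, X. Li, Z. Song, and X. Yang, "FL-NTK: A neural tangent kernel-based framework for federated learning analysis," *ICML*, 2021.

[12] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[13] S. Arora *et al.*, "On exact computation with an infinitely wide neural net," *NeurIPS*, 2019.

[14] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," *ICML*, 2019.

[15] L. Chen and S. Xu, "Deep neural tangent kernel and Laplace kernel have the same RKHS," *ICLR*, 2021.

[16] A. Bietti and F. Bach, "Deep equals shallow for ReLU networks in kernel regimes," *ICLR*, 2021.

[17] T. Liang and H. Tran-Bach, "Mehler's formula, branching process, and compositional kernels of deep neural networks," *J. Amer. Statist. Assoc.*, 2022.

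[18] K. Huang, Y. Wang, M. Tao, and T. Zhao, "Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective," *NeurIPS*, 2020.

[19] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, 1973.

[20] C. Ma *et al.*, "Adding vs. averaging in distributed primal-dual optimization," *ICML*, 2015.

[21] M. Wang *et al.*, "CycleSL: Server-client cyclical update driven scalable split learning," preprint, 2025.

[22] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[23] M. E. Taylor, *Partial Differential Equations II*, 2nd ed. Springer, 2011.

[24] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.
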